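\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}

\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Optimal Marine Reserves in convex planar habitats}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Closing part of a habitat to fishing protects the stock but may cost yield. De Leenheer studied this trade-off on an interval with lethal end points, for diffusing fish with density-independent recruitment and mortality. He found that a weighted sum of steady state yield and density is maximized by closing at most one central subinterval. Here the problem is considered on a bounded Lipschitz domain of any dimension, with a bounded current and non-uniform recruitment. It is shown that the optimal control is unique, bang-bang and independent of the recruitment, and the exact weight above which it has a Marine Reserve is found. In a convex planar habitat with a constant current, the reserve is connected. If in addition there is no current, the reserve is convex and its boundary has positive curvature. The reserve is the set where an adjoint function exceeds $1$, and this level is sharp: for each level between $0$ and $1$, convexity fails in some triangle. The main tool is a minimum principle for a function of Makar-Limanov type, which does not require the neighboring level curves to be convex.
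\end{abstract}

\section{Introduction}

A Marine Reserve is a part of a habitat in which no fishing takes place. Its design can be viewed as an optimal control problem, in which the control is a harvesting rate that varies from place to place. De Leenheer \cite{DL} solved such a problem on an interval, with a weighted sum of average yield and average density as the objective. His main theorem says that a reserve is optimal exactly when the weight and the length of the interval exceed certain thresholds, and that it is then a single interval in the middle. Actual habitats have features which that model leaves out:
\begin{itemize}
\item A reef patch is two-dimensional, so a reserve has a shape as well as a size and a position.
\item Fish are carried by currents.
\item Larvae settle unevenly, and their distribution may be poorly known.
\end{itemize}
The first two are listed in \cite{DL} as directions for further research.

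This paper extends the theorem of \cite{DL} to cover these features, keeping the lethal boundary and the linear dynamics. For a bounded Lipschitz habitat in any dimension, there is exactly one optimal control. It prohibits fishing on an open set $K$ and prescribes the maximal rate elsewhere. The set $K$ does not depend on the recruitment, and one linear boundary value problem decides whether it is empty. These facts follow from a short verification argument of the kind used in dynamic programming. The harder question is what $K$ looks like. For a convex planar habitat, with no assumption of symmetry or smoothness, $K$ is shown to be connected when the current is constant, and \emph{convex, with a positively curved boundary}, when there is no current. The results are collected in Theorem \ref{main}. The shape of $K$ in dimensions $n\geq3$ is not determined here.

Earlier work on spatial harvesting has mostly concerned logistic growth. It includes \cite{neubert} on an interval, and \cite{DingLenhart,KXL,MRB} in several dimensions. These papers treat different dynamics and objectives, and they do not give the shape of $K$.

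The closest mathematical results concern the equation $-\Delta p=f(p)$ with zero boundary values. Indeed, without a current, $K=\{p>1\}$ where $p$ solves this equation, and $f$ is decreasing and piecewise linear with a convex corner at $1$. Three groups of results are relevant. First, Cabr\'e and Chanillo \cite{CC} showed that stable solutions with smooth $f\geq 0$ have a single critical point in positively curved planar domains. Their nodal line argument is used below to prove connectedness. Secondly, there are theorems which make \emph{all} superlevel sets convex \cite{ML,APP,CF,kennington,KL}. In particular, Borrelli, Mosconi and Squassina \cite{BMS} obtain this when $\sqrt{F_0}$ is concave and $F_0/f$ is convex, where $F_0(s)=\int_0^sf$. See \cite{BCM} for an application of this criterion to a bang-bang control. Here the corner of $f$ destroys the convexity of $F_0/f$. Thirdly, superlevel sets need not be convex in general \cite{HNS}, even for stable solutions \cite{zhang}.

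The present equation is itself a counterexample of this last kind. Theorem \ref{sharp} shows that for every $c\in(0,1)$, the set $\{p>c\}$ is non-convex in some triangle. Hence no theorem about all superlevel sets can give the convexity of $K$. The new step is to use the primitive $F$ of $f$ which vanishes at the \emph{switching level}. Then $F/f$ is convex on both sides of that level and across it. This leads to a minimum principle that remains useful in the fishing ground, where $F$ is negative and level curves may bend the wrong way.

\section{Model and problem formulation}

The habitat is a bounded, connected, open set in $\reals^n$, $n\geq1$, with Lipschitz boundary. The fish density $U(X,T)$ vanishes on the boundary and satisfies
\begin{equation}\label{unscaled}
U_T=D\Delta U-\nabla\cdot(V(X)U)+R(X)-\mu U-H(X)U .
\end{equation}
The diffusion constant $D$ and the death rate $\mu$ are positive. The current $V$ is a bounded measurable vector field. The recruitment rate $R\geq0$ is square integrable and not zero a.e., and the harvesting rate $H$ takes values in $[0,\bar H]$, with $\bar H>0$. Writing $\langle\cdot\rangle$ for the average over the habitat, the objective is the steady state value of $J=\langle HU\rangle+Q\langle U\rangle$, where $Q\geq0$. The model of \cite{DL} has $n=1$, $V=0$ and constant $R$.

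Set
\begin{equation}\label{scale}
x=X\sqrt{\frac{\mu}{D}},\quad u=\frac{\mu U}{\langle R\rangle},\quad b=\frac{V}{\sqrt{D\mu}},\quad r=\frac{R}{\langle R\rangle},\quad (h,\bar h,q)=\frac{(H,\bar H,Q)}{\mu},\quad j=\frac{J}{\langle R\rangle},
\end{equation}
and let $\Omega$ be the scaled habitat. An \emph{admissible control} is a measurable function $h:\Omega\to[0,\bar h]$, and controls that agree a.e.\ are identified. The problem is to maximize
\begin{equation}\label{cost}
j(h)=\langle(h+q)u_h\rangle ,
\end{equation}
where $u_h\in H^1_0(\Omega)$ is the weak solution of
\begin{equation}\label{state}
-\Delta u+\nabla\cdot(bu)+(1+h)u=r .
\end{equation}
The following notation is used throughout:
$$
\cL=\Delta+b\cdot\nabla,\qquad a=1+\bar h,\qquad \lambda=\|b\|_\infty+\sqrt a .
$$
Note that if $d$ is an affine function with $|\nabla d|=1$, then
\begin{equation}\label{expo}
\cL e^{-\lambda d}\geq(\lambda^2-\lambda\|b\|_\infty)e^{-\lambda d}\geq ae^{-\lambda d}.
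\end{equation}

Some standard facts from \cite[Chapters 8 and 9]{GT} will be needed. For bounded measurable $c\geq0$, the operator $-\cL+c$ obeys the weak and strong maximum principles, and is an isomorphism from $H^1_0(\Omega)$ to $H^{-1}(\Omega)$. For a bounded right-hand side, the solution belongs to $C(\bar\Omega)\cap W^{2,\gamma}_{\rm loc}(\Omega)$ for every finite $\gamma$. The operator in (\ref{state}) is the adjoint of $-\cL+1+h$. Hence $u_h$ exists, is unique, and is nonnegative by duality. Since $u_h$ is a nonzero supersolution, the weak Harnack inequality \cite[Theorem 8.18]{GT} gives
\begin{equation}\label{upos}
u_h>0\quad\text{a.e.\ in }\Omega .
\end{equation}

\section{Existence of optimal controls}

The adjoint equation associated with a control $h$ is $-\cL p=q+h-(1+h)p$. It does not contain the state, so the right-hand side can be maximized over $h$ at once. Define
\begin{equation}\label{f}
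f(s)=\max_{0\leq h\leq\bar h}\{q+h-(1+h)s\}=q-s+\bar h(1-s)_+ ,
\end{equation}
and consider
\begin{equation}\label{adjoint}
-\cL p=f(p)\ \text{ in }\Omega,\qquad p=0\ \text{ on }\partial\Omega .
\end{equation}
The slope of $f$ is $-a$ for $s<1$ and $-1$ for $s>1$. The weak maximum principle therefore gives a \emph{comparison principle}: if $-\cL v_1\leq f(v_1)$ and $-\cL v_2\geq f(v_2)$ in a bounded domain, and $v_1\leq v_2$ on its boundary, then $v_1\leq v_2$ inside.

\begin{lemma}\label{exist}
Problem (\ref{adjoint}) has a unique solution $p\in H^1_0(\Omega)\cap C(\bar\Omega)$, and $0\leq p\leq\max(1,q)$.
\end{lemma}
\begin{proof}
The function $f(s)+as$ has Lipschitz constant $\bar h$. By the maximum principle, $(-\cL+a)^{-1}$ has norm at most $1/a$ on $C(\bar\Omega)$. So $v\mapsto(-\cL+a)^{-1}(f(v)+av)$ is a contraction, and its fixed point is the solution. The constants $0$ and $\max(1,q)$ are a subsolution and a supersolution.
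\end{proof}

\begin{theorem}\label{verify}
The maximum of (\ref{cost}) is attained and equals $\langle rp\rangle$. An admissible control is optimal if and only if it equals $\bar h$ a.e.\ on $\{p<1\}$ and $0$ a.e.\ on $\{p>1\}$.
\end{theorem}
\begin{proof}
Testing (\ref{state}) with $p$ and (\ref{adjoint}) with $u_h$ gives $\langle rp\rangle=\langle(f(p)+(1+h)p)u_h\rangle$. By (\ref{f}),
$$
\langle rp\rangle-j(h)=\big\langle\,[(\bar h-h)(1-p)_++h(p-1)_+]\,u_h\big\rangle .
$$
Both terms in the square bracket are nonnegative, and the claims follow from (\ref{upos}).
\end{proof}

\section{Uniqueness and some preliminary properties of the optimal control}

Let
$$
K=\{x\in\Omega\,|\,p(x)>1\}.
$$
This is an open set whose closure lies in $\Omega$, and it does not depend on $r$. To decide whether it is empty, let $\eta$ solve the linear problem
\begin{equation}\label{eta}
\cL\eta=a\eta\ \text{ in }\Omega,\qquad \eta=1\ \text{ on }\partial\Omega .
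\end{equation}
The strong maximum principle gives $\eta<1$ in $\Omega$. Choosing $d\geq0$ on $\Omega$ in (\ref{expo}) gives $\eta\geq e^{-\lambda d}$. Thus
\begin{equation}\label{qmin}
m:=\min_{\bar\Omega}\eta\in(0,1),\qquad q_{\min}:=\frac{1+\bar hm}{1-m}>1 .
\end{equation}

\begin{theorem}\label{threshold}
The only optimal control is $h^*=\bar h\,\mathbf 1_{\Omega\setminus K}$. The set $K$ is nonempty if and only if $q>q_{\min}$. It increases with $q$, and exhausts $\Omega$ as $q\to\infty$.
\end{theorem}
\begin{proof}
The function $p_0=(q+\bar h)(1-\eta)/a$ vanishes on $\partial\Omega$ and satisfies
$$
-\cL p_0=q+\bar h-ap_0\leq f(p_0),
$$
with equality where $p_0\leq1$. Hence $p\geq p_0$, and $p=p_0$ if $\max p_0\leq1$. So $K\neq\emptyset$ exactly when $(q+\bar h)(1-m)>a$, that is, when $q>q_{\min}$. By comparison $p$ increases with $q$, and $p\geq p_0\to\infty$ at each point of $\Omega$ as $q\to\infty$.

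By Theorem \ref{verify}, it remains to show that $\{p=1\}$ has measure zero. If $q=1$, then $p=1-\eta<1$. If $q\neq1$, note that the first and second derivatives of $p$ vanish a.e.\ on $\{p=1\}$ by \cite[Lemma 7.7]{GT}, whereas $-\cL p=q-1\neq0$ a.e.\ on this set.
\end{proof}

\begin{remark}{\bf (The interval)}
Let $\Omega=(-l/2,l/2)$ and $q>1$. Then $-\cL p\geq0$, so on any subinterval $p$ attains its minimum at an end point. Hence $K$ is an interval or is empty, for every current. If $b=0$, then $p$ is even by uniqueness, and $m=1/\cosh(\sqrt a\,l/2)$. The condition $q>q_{\min}$ becomes
$$
l>\frac{2}{\sqrt a}\arccosh\frac{q+\bar h}{q-1}=\frac{2}{\sqrt a}\arctanh\frac{\sqrt{a(\bar h+2q-1)}}{q+\bar h},
$$
which is the threshold $l_{\min}$ of \cite{DL}.
\end{remark}

\section{The shape of the reserve in a convex planar habitat}

Up to and including Theorem \ref{convex}, it is assumed that $\Omega\subset\reals^2$ is convex, that $0\in\Omega$, that $b$ is constant, and that $q>1$. Since $f(p)$ is locally Lipschitz, $p\in W^{3,4}_{\rm loc}(\Omega)\subset C^2(\Omega)$.

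Let $d$ be the distance to a supporting line of $\Omega$. Since $f(s)\leq a(q-s)$ for $s\leq q$, (\ref{expo}) shows that $q(1-e^{-\lambda d})$ is a supersolution. Consequently
\begin{equation}\label{barrier}
0\leq p(x)\leq q\big(1-e^{-\lambda\dist(x,\partial\Omega)}\big)<q,\qquad\text{and so}\qquad f(p)>0 .
\end{equation}

Call $\Omega$ an \emph{oval} if its boundary is $C^\infty$ and has positive curvature. In that case $p\in C^{2,1/2}(\bar\Omega)$ by Schauder theory. By Hopf's lemma, $\nabla p$ is a positive multiple of the inner normal on $\partial\Omega$.

A general convex $\Omega$ will be approximated by ovals $\Omega_k$ with
$$
\Big(1+\frac1{k+1}\Big)\Omega\subset\Omega_k\subset\Big(1+\frac1k\Big)\Omega .
$$
Let $p^k$ solve (\ref{adjoint}) on $\Omega_k$, and extend $p$ and $p^k$ by zero. By comparison, $p\leq p^{k+1}\leq p^k$. By (\ref{barrier}), $p^k\leq C/k$ outside $\Omega$. Since $p+C/k$ is a supersolution in $\Omega$, it follows that $p^k\leq p+C/k$ everywhere. Interior estimates now give $p^k\to p$ in $C^2_{\rm loc}(\Omega)$. Moreover, for $c\geq 0$,
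\begin{equation}\label{levels}
\{p>c\}=\bigcup_{c'>c}\ \bigcap_{k}\ \{p^k\geq c'\},
\end{equation}
where both the union and the intersection are nested.

The following theorem of Hartman and Wintner \cite{HW} will be used twice; see also \cite[Chapter 7]{schulz}. Here $z=x_1+ix_2$, and the subscripts $1,2$ on a function denote partial derivatives.
\begin{quote}
(HW) Let $G\subset\reals^2$ be open and connected, and let $\phi\in W^{2,4}_{\rm loc}(G)$, $\phi\not\equiv0$, satisfy $|\Delta\phi|\leq C(|\phi|+|\nabla\phi|)$ a.e. If $\phi$ and $\nabla\phi$ vanish at $z_0\in G$, then $\phi_1-i\phi_2=\zeta(z-z_0)^\ell+o(|z-z_0|^\ell)$ for some integer $\ell\geq1$ and some complex $\zeta\neq0$.
\end{quote}

\subsection{The case of a constant current.}

The first lemma is the nodal line argument of \cite{CC}. The proof is included because $f$ is not $C^1$ and a drift is present.

\begin{lemma}\label{nodal}
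If $\Omega$ is an oval and $e$ is a unit vector, then $\phi=e\cdot\nabla p$ and $\nabla\phi$ have no common zero in $\Omega$.
\end{lemma}
\begin{proof}
Differentiating (\ref{adjoint}) gives $\cL\phi=-f'(p)\phi$ a.e., where $1\leq-f'(p)\leq a$. On $\partial\Omega$, the set where $\phi>0$ is a single open arc $\Gamma$. By the maximum principle, every component of $\{x\in\Omega\,|\,\phi>0\}$ has a point of $\Gamma$ in its closure. Each point of $\Gamma$ is the center of a disc whose intersection with $\Omega$ is connected and lies in $\{\phi>0\}$. Since $\Gamma$ is connected, all these intersections lie in the same component. So $\{\phi>0\}$ is connected, and likewise $\{\phi<0\}$ is connected.

At a common zero $z_0$, (HW) gives $(\ell+1)\phi={\rm Re}\,[\zeta(z-z_0)^{\ell+1}]+o(|z-z_0|^{\ell+1})$. Thus there are four short segments issuing from $z_0$ on which $\phi$ has the signs $+,-,+,-$ in cyclic order. Joining the two positive segments inside $\{\phi>0\}$ produces a simple closed curve in $\{\phi>0\}\cup\{z_0\}$ which separates the two negative ones. This contradicts the connectedness of $\{\phi<0\}$.
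\end{proof}

When $b=0$, a central role is played by the classical $P$-function \cite{sperb}, normalized at the switching level:
\begin{equation}\label{E}
F(s)=\int_1^sf,\qquad w=|\nabla p|^2,\qquad E=\frac w2+F(p).
\end{equation}
The argument $p$ of $f$ and $F$ is often omitted. Since $\Delta p=-f$,
\begin{equation}\label{gradE}
\nabla E=(D^2p+fI)\nabla p=-(\adj D^2p)\nabla p,\qquad \Delta E=|D^2p|^2-f^2=-2\det D^2p ,
\end{equation}
where $\adj$ is the adjugate matrix. At a point where $\nabla p\neq0$, rotate the axes so that $\nabla p=(\sqrt w,0)$. At this point,
\begin{equation}\label{frame}
\nabla E=\sqrt w\,(-p_{22},\,p_{12}).
\end{equation}
The curvature of the level curve is $\kappa=-p_{22}/\sqrt w$, with the sign that is nonnegative for a convex superlevel set. Using $p_{11}=-f-p_{22}$ gives two identities which do not depend on the axes:
\begin{equation}\label{curv}
\nabla p\cdot\nabla E=w^{3/2}\kappa,\qquad w\det D^2p=f\,\nabla p\cdot\nabla E-|\nabla E|^2 .
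\end{equation}

\begin{lemma}\label{critical}
If $\Omega$ is an oval, then $p$ has exactly one critical point, and $\det D^2p>0$ there. If $b=0$, this point is also the only zero of $\nabla E$ in $\bar\Omega$.
\end{lemma}
\begin{proof}
At a critical point, Lemma \ref{nodal} gives $(D^2p)e\neq0$ for every unit vector $e$. So all critical points are nondegenerate.

Let $b=0$. At an interior point where $\nabla p\neq0$, use the axes of (\ref{frame}). Then $p_2=0$, so $\nabla p_2\neq0$ by Lemma \ref{nodal}, and thus $\nabla E\neq0$. Near a critical point $x_0$ of $p$, (\ref{gradE}) gives
$$
\nabla E(x)=-\det D^2p(x_0)\,(x-x_0)+o(|x-x_0|).
$$
So $x_0$ is a zero of $\nabla E$ of index $+1$, whatever the sign of the determinant. On $\partial\Omega$ the field $\nabla E$ points strictly inward, by (\ref{curv}). Its indices therefore add up to $1$, and there is exactly one critical point.

For general $b$, replace $b$ by $tb$ with $0\leq t\leq1$. The solutions are bounded in $C^{2,1/2}(\bar\Omega)$, so by uniqueness they depend continuously on $t$ in $C^2(\bar\Omega)$. Their critical points are nondegenerate and never lie on $\partial\Omega$. The number of critical points is thus locally constant in $t$, and equals $1$. The critical point is the maximum of $p$, so $\det D^2p>0$ there.
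\end{proof}

\begin{theorem}\label{connected}
Let $\Omega\subset\reals^2$ be bounded and convex, $b$ constant and $q>q_{\min}$. Then $K$ is connected and simply connected.
\end{theorem}
\begin{proof}
Let $c'>1$. If $\{p^k\geq c'\}$ were the union of two disjoint nonempty compact sets, each would contain a local maximum of $p^k$, contrary to Lemma \ref{critical}. A nested intersection of compact connected sets is connected, and so is a nested union of connected sets. So $K$ is connected by (\ref{levels}). Since $-\cL p>0$, the maximum principle shows that the inside of any simple closed curve in $K$ lies in $K$.
\end{proof}

\subsection{The case without current.}

Now let $b=0$, and define
\begin{equation}\label{Psi}
\Psi=E\det D^2p+\tfrac12|\nabla E|^2 .
\end{equation}
If $f$ were constant, $\Psi$ would be a multiple of the function that Makar-Limanov \cite{ML} associated with the torsion function $p-1$. By (\ref{E}) and (\ref{curv}), wherever $\nabla p\neq0$,
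\begin{equation}\label{Psi2}
w\Psi=Ef\,\nabla p\cdot\nabla E-F|\nabla E|^2=Efw^{3/2}\kappa-F|\nabla E|^2 .
\end{equation}
Thus $\Psi>0$ forces $\kappa>0$ where $p\geq1$, but it allows $\kappa<0$ where $p<1$. The plan is to prove $\Psi>0$ on the set $\{E>0\}$. This set contains the reserve and extends into the fishing ground. On its boundary inside $\Omega$, the inequality $\Psi\geq0$ holds automatically by (\ref{Psi}). The key is the following local minimum principle.

\begin{theorem}\label{minimum}
Let $b=0$, and let $x_0\in\Omega$ be such that $\nabla p(x_0)\neq0$ and $\nabla E(x_0)\neq0$. If $\Psi\geq0$ in a neighborhood of $x_0$, then $\Psi(x_0)>0$.
\end{theorem}

The proof is a calculation, given in Appendix A. It is combined next with a deformation of the domain, as in the continuity method of \cite{CF,KL}.

\begin{lemma}\label{positive}
If $\Omega$ is an oval and $b=0$, then $\Psi>0$ at every point of $\bar\Omega$ where $E>0$.
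\end{lemma}
\begin{proof}
For $0<t\leq1$, consider problem (\ref{adjoint}) on the oval $t\Omega$, with its functions $p$, $E$ and $\Psi$. Let
$$
S_t=\{x\in t\bar\Omega\ |\ E\geq0,\ \det D^2p\leq0,\ \Psi\leq0\}.
$$
By (\ref{Psi}), a point where $E>0$ and $\Psi\leq0$ belongs to $S_t$. Hence
\begin{equation}\label{implication}
S_t=\emptyset\quad\Longrightarrow\quad\Psi>0\ \text{ on }\{E>0\},
\end{equation}
and it suffices to show that every $S_t$ is empty.

The function $v(y)=p(ty)$ solves $-\Delta v=t^2f(v)$ in $\Omega$ and vanishes on $\partial\Omega$. By Schauder estimates and uniqueness, it depends continuously on $t$ in $C^2(\bar\Omega)$. So the set of $t$ with $S_t\neq\emptyset$ is closed in $(0,1]$. Since $0<f(v)\leq q+\bar h$, there holds $\|v\|_{C^1(\bar\Omega)}\leq Ct^2$. Thus $p=O(t^2)$ and $\nabla p=O(t)$, so $E\to F(0)<0$ uniformly as $t\to0$. In particular $S_t=\emptyset$ for small $t$.

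If some $S_t$ is nonempty, there is therefore a smallest such value $t_0>0$. Letting $t\uparrow t_0$ in (\ref{implication}) shows that $\Psi\geq0$ on $\{E>0\}$ when $t=t_0$. Pick $x_0\in S_{t_0}$.
\begin{itemize}
\item Since $\det D^2p(x_0)\leq0$, Lemma \ref{critical} gives $\nabla p(x_0)\neq0$ and $\nabla E(x_0)\neq0$.
\item The point $x_0$ is not on the boundary. Otherwise $\kappa>0$, $F<0$ and $E\geq0$ at $x_0$, and (\ref{Psi2}) would give $\Psi(x_0)>0$.
\item There holds $E(x_0)>0$. Otherwise $\Psi(x_0)=\frac12|\nabla E(x_0)|^2>0$.
\end{itemize}
So $\Psi\geq0$ near $x_0$, and Theorem \ref{minimum} gives $\Psi(x_0)>0$. This contradicts $x_0\in S_{t_0}$.
\end{proof}

\begin{theorem}\label{convex}
Let $\Omega\subset\reals^2$ be bounded and convex, $b=0$ and $q>q_{\min}$. Then $\{p>c\}$ is convex for every $c\geq1$. The boundary of $K$ is a $C^2$ curve whose curvature is positive everywhere.
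\end{theorem}
\begin{proof}
First let $\Omega$ be an oval and $1\leq c<\max p$. Each component of $\{p>c\}$ contains a critical point. By Lemma \ref{critical}, this set is connected and $\nabla p\neq0$ on its boundary. There $F\geq0$ and $E>0$, so $\kappa>0$ by Lemma \ref{positive} and (\ref{Psi2}). A connected open set which is locally convex at each boundary point is convex, and so $\{p>c\}$ is convex.

Now let $\Omega$ be any bounded convex domain. For $c'>1$, the set $\{p^k\geq c'\}$ is the intersection of the convex sets $\{p^k>c\}$ with $1\leq c<c'$. The first claim now follows from (\ref{levels}). Let $E^k$ and $\Psi^k$ be the functions associated with $p^k$. Then $E^k\to E$ in $C^1_{\rm loc}(\Omega)$ and $\Psi^k\to\Psi$ locally uniformly, so Lemma \ref{positive} gives
\begin{equation}\label{weak}
\Psi\geq0\quad\text{on }\{E>0\}.
\end{equation}

It is claimed that $\nabla p\neq0$ on $\partial K$. Suppose that $x_0\in\partial K$ is critical. Since $K$ is open and convex, there is a nonempty open set of vectors $\xi$ such that $x_0+t\xi\in K$ for small $t>0$. The quadratic form $\xi\cdot D^2p(x_0)\xi$ is nonnegative on this set. It is not the zero form, because its trace is $1-q$. So it is positive at some $\xi$. Then both points $x_0\pm t\xi$ lie in $K$ for small $t>0$, and convexity gives $x_0\in K$, which is false. The claim follows, and $\partial K$ is a closed $C^2$ curve.

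Next it is claimed that $\nabla E\neq0$ on $\partial K$. Let $G$ be a connected open neighborhood of $\partial K$ whose closure lies in $\{x\in\Omega\,|\,\nabla p\neq0\}$. By (\ref{gradE}) and (\ref{curv}), $|\Delta E|\leq C|\nabla E|$ in $G$. Also, $E$ is not constant in $G$, because $\kappa>0$ somewhere on $\partial K$. Suppose that $\nabla E(x_0)=0$ with $x_0\in\partial K$. By (HW) applied to $E-E(x_0)$, this is an isolated zero of $\nabla E$ of index $-\ell\neq0$. Then $\nabla E^k$ has a zero in $G$ for large $k$. But $\nabla p^k\neq0$ in $G$ for large $k$, and this contradicts Lemma \ref{critical}.

Finally, $E=w/2>0$ on $\partial K$. By (\ref{weak}) and Theorem \ref{minimum}, $\Psi>0$ on $\partial K$. Since $F=0$ there, (\ref{Psi2}) gives $\kappa>0$.
\end{proof}

Theorems \ref{threshold}, \ref{connected} and \ref{convex} together give the main result.

\begin{theorem}\label{main}
Let $\Omega\subset\reals^n$ be a bounded Lipschitz domain, $b\in L^\infty(\Omega;\reals^n)$, $\bar h>0$ and $q\geq0$. Let $r\in L^2(\Omega)$ be nonnegative and nonzero. Then (\ref{cost}) has a unique optimal control $h^*$, and it does not depend on $r$. With $q_{\min}$ as in (\ref{qmin}):
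\begin{itemize}
\item If $q\leq q_{\min}$, then $h^*=\bar h$ on $\Omega$.
\item If $q>q_{\min}$, then $h^*=0$ on the nonempty open set $K=\{p>1\}$, where $p$ solves (\ref{adjoint}), and $h^*=\bar h$ elsewhere. If in addition $n=2$ and $\Omega$ is convex, then:
\begin{enumerate}
\item[(a)] for constant $b$, the reserve $K$ is connected and simply connected;
\item[(b)] for $b=0$, the reserve $K$ is convex, and is bounded by a $C^2$ curve of positive curvature.
\end{enumerate}
\end{itemize}
\end{theorem}

\begin{remark}{\bf (A converse)}
The reserves increase with $q$ and exhaust $\Omega$. Hence, for $n=2$ and $b=0$, the habitat is convex \emph{if and only if} the optimal reserve is convex for every $q>q_{\min}$.
\end{remark}

The restriction $c\geq1$ in Theorem \ref{convex} cannot be relaxed.

\begin{theorem}\label{sharp}
Let $b=0$, $q>1$, $\bar h>0$ and $0<c<1$. There is a triangle $\Omega\subset\reals^2$ for which $\{p>c\}$ is not convex.
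\end{theorem}

The proof is given in Appendix B.

\section{Discussion}

In terms of the original model (\ref{unscaled}), the critical weight is
$$
Q_{\min}=\frac{\mu+\bar Hm}{1-m}.
$$
Here $m$ is the minimum of the solution of $D\Delta\eta+V\cdot\nabla\eta=(\mu+\bar H)\eta$ which equals $1$ on the boundary of the habitat. Table \ref{summary} lists the conclusions.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Habitat & Current & $Q\leq Q_{\min}$ & $Q>Q_{\min}$\\
\hline
Lipschitz, any dimension & bounded & no reserve & a unique no-take set\\
\hline
interval & bounded & no reserve & one interval\\
\hline
convex, planar & constant & no reserve & one reserve, without holes\\
\hline
convex, planar & none & no reserve & one strictly convex reserve\\
\hline
\end{tabular}
\caption{The optimal harvesting strategy}
\label{summary}
\end{table}

For example, let $V=0$ and $Q>\mu$. A circular patch of radius $\rho$ calls for a reserve exactly when
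$$
I_0\Big(\rho\sqrt{(\mu+\bar H)/D}\Big)>\frac{Q+\bar H}{Q-\mu},
$$
where $I_0$ is the modified Bessel function. By comparison, any habitat containing such a patch calls for a reserve too.

Two consequences may be of practical interest within this model. The reserve can be placed without knowing where larvae settle, because $R$ affects the optimal value but not the optimal control. Also, in a convex planar patch without current, the optimal reserve has no corners and no straight sides, even when the patch is a polygon.

Two questions are left open. One is whether the reserve stays convex under a nonzero constant current. The other is whether it is convex, or at least connected, in convex habitats of dimension $n\geq3$. Both Lemma \ref{nodal} and the change of variables in Appendix A are specific to the plane.

\appendix
\renewcommand\thesection{Appendix \Alph{section}}

\section{Proof of Theorem \ref{minimum}}

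\paragraph{The function $F/f$.}
Let $g=F/f$ on $[0,q)$. On each side of $s=1$ the slope $f'$ is constant, so $2f'F=f^2-(q-1)^2$ on both sides. Therefore
\begin{equation}\label{g}
g'=1-\frac{f'F}{f^2}=\frac12+\frac{(q-1)^2}{2f^2},\qquad g''=-\frac{(q-1)^2f'}{f^3}>0\quad(s\neq1).
\end{equation}
In particular $g'$ is locally Lipschitz, also across $s=1$. This is where the normalization $F(1)=0$ is used. Note also that $f'g=(1-g')f$.

\paragraph{A change of variables.}
Everything below takes place in a small neighborhood of $x_0$ in which $\nabla p$ and $\nabla E$ are bounded away from zero. Let $\theta$ be a continuous branch of the argument of $\nabla p$. In the axes of (\ref{frame}), $\nabla\theta=(p_{12},p_{22})/\sqrt w$. Hence, in any positively oriented orthonormal axes,
\begin{equation}\label{conjugate}
w\nabla\theta=(E_2,-E_1).
\end{equation}
This is a first-order form of the known equation $\nabla\cdot(w\nabla\theta)=0$, used for instance in \cite{HN}.

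By (\ref{gradE}), $\Delta E\in W^{1,4}$, so locally $E\in W^{3,4}$. Then $\theta\in W^{3,4}$ by (\ref{conjugate}). Thus $(E,\theta)$ is an orthogonal system of $C^2$ coordinates near $x_0$, with $|\nabla E|=w|\nabla\theta|$. Regard $p$ as a function of $(E,\theta)$. Its derivatives
$$
p_E=\frac{\nabla p\cdot\nabla E}{|\nabla E|^2},\qquad p_\theta=\frac{\nabla p\cdot\nabla\theta}{|\nabla\theta|^2}
$$
belong to $W^{2,4}$, so $p\in W^{3,4}\subset C^2$ in the new coordinates as well. With $\Lambda=|\nabla E||\nabla\theta|$, the formulas for the Laplacian and the gradient in orthogonal coordinates read
$$
-f=\Lambda\Big[(wp_E)_E+\Big(\frac{p_\theta}{w}\Big)_\theta\Big],\qquad w=\Lambda\Big[wp_E^2+\frac{p_\theta^2}{w}\Big].
$$
Eliminating $\Lambda$ gives
$$
(wp_E)_E+\Big(\frac{p_\theta}{w}\Big)_\theta+f\Big(p_E^2+\frac{p_\theta^2}{w^2}\Big)=0 .
$$
Since $w=2(E-F(p))$, there holds $w_E=2-2fp_E$ and $w_\theta=-2fp_\theta$. Expanding and multiplying by $w$ yields
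\begin{equation}\label{hodograph}
w^2p_{EE}+p_{\theta\theta}+2wp_E-fwp_E^2+\frac{3fp_\theta^2}{w}=0 .
\end{equation}

\paragraph{A differential inequality.}
Let $\delta=E\,\partial_E$ and $Z=\delta p-g(p)$. Then $Z\in W^{2,4}$, and by (\ref{Psi2}),
$$
Z=\frac{w\Psi}{f|\nabla E|^2}.
$$
So $Z$ has the sign of $\Psi$. Write $A\simeq A'$ if $A-A'$ is a.e.\ a linear combination of $Z$, $Z_E$ and $Z_\theta$ with bounded coefficients. From $\delta p=g+Z$,
$$
\delta w=2E-2f\,\delta p\simeq w,\qquad \delta f=f'\,\delta p\simeq(1-g')f,
$$
$$
\delta(p_E)=(\delta p)_E-p_E\simeq(g'-1)p_E,\qquad \delta(p_\theta)=(\delta p)_\theta\simeq g'p_\theta ,
$$
and
\begin{align*}
\delta(p_{EE})&=(\delta p)_{EE}-2p_{EE}=(g'-2)p_{EE}+g''p_E^2+Z_{EE},\\
\delta(p_{\theta\theta})&=(\delta p)_{\theta\theta}=g'p_{\theta\theta}+g''p_\theta^2+Z_{\theta\theta}.
\end{align*}
Each of the five terms in (\ref{hodograph}) is a product of bounded $W^{1,4}$ functions. The product rule gives
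\begin{align*}
\delta(w^2p_{EE})&\simeq[2+(g'-2)]\,w^2p_{EE}+w^2(g''p_E^2+Z_{EE}),\\
\delta(p_{\theta\theta})&=[g']\,p_{\theta\theta}+g''p_\theta^2+Z_{\theta\theta},\\
\delta(wp_E)&\simeq[1+(g'-1)]\,wp_E,\\
\delta(fwp_E^2)&\simeq[(1-g')+1+2(g'-1)]\,fwp_E^2,\\
\delta(fp_\theta^2/w)&\simeq[(1-g')+2g'-1]\,fp_\theta^2/w .
\end{align*}
All five square brackets equal $g'$. When $\delta$ is applied to (\ref{hodograph}), the terms containing them add up to $g'$ times the left side of (\ref{hodograph}), which is zero. What remains is
\begin{equation}\label{Zeq}
w^2Z_{EE}+Z_{\theta\theta}+\beta_1Z_E+\beta_2Z_\theta+\beta_0Z=-g''(p)\,(w^2p_E^2+p_\theta^2)<0\quad\text{a.e.},
\end{equation}
with bounded coefficients $\beta_0,\beta_1,\beta_2$.

By assumption $Z\geq0$, so the inequality persists when $\beta_0$ is replaced by $\min(\beta_0,0)$. If $Z$ vanished at $x_0$, the strong maximum principle for strong solutions \cite[Theorem 9.6]{GT} would give $Z\equiv0$ near $x_0$. This contradicts (\ref{Zeq}). Hence $\Psi(x_0)>0$. \qed

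\section{Proof of Theorem \ref{sharp}}

A defect of convexity is found in the one-dimensional solutions and then transferred to a long domain by barriers. This strategy was used for other equations in \cite{wang,zhang}. Here the defect occurs at the length where the reserve first appears.

\paragraph{One-dimensional solutions.}
Let $P_L$ be the solution of (\ref{adjoint}) on $(-L,L)$, and write $\omega=\sqrt a$. For $0\leq\sigma<1/\omega$, put $B=\arctanh\sigma$. Since $f$ is a decreasing bijection of $\reals$, an even function $P$ is defined by
$$
\frac{f(P(y))}{q-1}=
\begin{cases}
\cosh y/\cosh B,& 0\leq y\leq B,\\
\cosh\omega(y-B)+\omega\sigma\sinh\omega(y-B),& y\geq B .
\end{cases}
$$
It is decreasing for $y\geq0$, with $P(B)=1$, and both pieces have slope $-(q-1)\sigma$ at $B$. It solves $-P''=f(P)$. So $P=P_L$, where $L$ is determined by $f(P(L))=q+\bar h$:
$$
L(\sigma)=\arctanh\sigma-\frac1\omega\arctanh(\omega\sigma)+\frac1\omega\arccosh\frac{q+\bar h}{(q-1)\sqrt{1-a\sigma^2}}
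=L(0)+\alpha\sigma^2-\frac{\bar h}{3}\sigma^3+O(\sigma^4),
$$
with $\alpha>0$. Let $Y(\sigma)\in(0,L(\sigma))$ be the point where $P=c$. Since $(P')^2+2F(P)=(q-1)^2\sigma^2$, and $F<0$ on $[0,c]$,
$$
L(\sigma)-Y(\sigma)=\int_0^c\frac{ds}{\sqrt{(q-1)^2\sigma^2-2F(s)}}=L(0)-Y(0)-\beta\sigma^2+O(\sigma^4),
$$
with $\beta>0$. Consequently
$$
\frac{Y(\sigma)-Y(0)}{L(\sigma)-L(0)}=1+\frac\beta\alpha+\frac{\beta\bar h}{3\alpha^2}\,\sigma+O(\sigma^2).
$$
Choose $\sigma_2>0$ small, and then $\sigma_1\in(0,\sigma_2)$ much smaller, so that this quotient is smaller at $\sigma_1$ than at $\sigma_2$. Put $\sigma_0=0$, $L_i=L(\sigma_i)$ and $Y_i=Y(\sigma_i)$. Then for some $t\in(0,1)$,
$$
L_1=(1-t)L_0+tL_2,\qquad Y_1<(1-t)Y_0+tY_2 .
$$
Pick $y_0\in(0,Y_0)$ and $y_2\in(0,Y_2)$ such that $y_1:=(1-t)y_0+ty_2>Y_1$. Then $y_1<L_1$, and
\begin{equation}\label{defect}
P_{L_0}(y_0)>c,\qquad P_{L_1}(y_1)<c,\qquad P_{L_2}(y_2)>c .
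\end{equation}

\paragraph{A long triangle.}
Let $p^N$ solve (\ref{adjoint}) on the triangle
$$
\Omega_N=\{(x,y)\ |\ N|y|<x<N(L_2+1)\}.
$$
It is claimed that $p^N(NL,y)\to P_L(y)$ as $N\to\infty$, whenever $|y|<L\leq L_2$. Put $\varepsilon=N^{-1/2}$ and
$$
\chi(x)=q\,\frac{\cosh(x-NL)}{\cosh\sqrt N}.
$$
For large $N$, the half-width of $\Omega_N$ lies between $L-\varepsilon$ and $L+\varepsilon$ when $|x-NL|<\sqrt N$. Since $\chi''=\chi$ and $f'\leq-1$, the function $P_{L+\varepsilon}(y)+\chi(x)$ is a supersolution on this part of $\Omega_N$. Likewise, $P_{L-\varepsilon}(y)-\chi(x)$ is a subsolution on the rectangle $|x-NL|<\sqrt N$, $|y|<L-\varepsilon$. The boundary inequalities hold because all solutions take values in $[0,q]$, and $\chi=q$ when $|x-NL|=\sqrt N$. By comparison,
$$
P_{L-\varepsilon}(y)-\frac{q}{\cosh\sqrt N}\leq p^N(NL,y)\leq P_{L+\varepsilon}(y)+\frac{q}{\cosh\sqrt N}.
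$$
The bound (\ref{barrier}) holds on an interval as well, and with comparison it gives $0\leq P_{L'}-P_L\leq q\omega(L'-L)$ on $[-L,L]$ for $L'>L$. The claim follows.

By (\ref{defect}), for large $N$ the points $(NL_0,y_0)$ and $(NL_2,y_2)$ belong to $\{p^N>c\}$, while their convex combination $(NL_1,y_1)$ does not. \qed

\begin{thebibliography}{99}

\bibitem{APP} A. Acker, L.E. Payne and G. Philippin, On the convexity of level lines of the fundamental mode in the clamped membrane problem, and the existence of convex solutions in a related free boundary problem, Z. Angew. Math. Phys. 32 (1981), 683--694.

\bibitem{BMS} W. Borrelli, S. Mosconi and M. Squassina, Concavity properties for solutions to $p$-Laplace equations with concave nonlinearities, Adv. Calc. Var. 17 (2024); arXiv:2111.14801.

\bibitem{BCM} G. Buttazzo, J. Casado-D\'iaz and F. Maestre, Optimal sources for elliptic PDEs, arXiv:2509.01521.

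\bibitem{CC} X. Cabr\'e and S. Chanillo, Stable solutions of semilinear elliptic problems in convex domains, Selecta Math. 4 (1998), 1--10.

\bibitem{CF} L.A. Caffarelli and A. Friedman, Convexity of solutions of semilinear elliptic equations, Duke Math. J. 52 (1985), 431--456.

\bibitem{DL} P. De Leenheer, Optimal placement of Marine Protected Areas, arXiv:1307.1581.

\bibitem{DingLenhart} W. Ding and S. Lenhart, Optimal harvesting of a spatially explicit fishery model, Nat. Resour. Model. 22 (2009), 173--211.

\bibitem{GT} D. Gilbarg and N.S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

\bibitem{HN} F. Hamel and N. Nadirashvili, A Liouville theorem for the Euler equations in the plane, Arch. Ration. Mech. Anal. 233 (2019), 599--642.

\bibitem{HNS} F. Hamel, N. Nadirashvili and Y. Sire, Convexity of level sets for elliptic problems in convex domains or convex rings: two counterexamples, Amer. J. Math. 138 (2016), 499--527.

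\bibitem{HW} P. Hartman and A. Wintner, On the local behavior of solutions of non-parabolic partial differential equations, Amer. J. Math. 75 (1953), 449--476.

\bibitem{KXL} M.R. Kelly, Y. Xing and S. Lenhart, Optimal fish harvesting for a population modeled by a nonlinear parabolic partial differential equation, Nat. Resour. Model. 29 (2016), 36--70.

\bibitem{kennington} A.U. Kennington, Power concavity and boundary value problems, Indiana Univ. Math. J. 34 (1985), 687--704.

\bibitem{KL} N.J. Korevaar and J.L. Lewis, Convex solutions of certain elliptic equations have constant rank Hessians, Arch. Ration. Mech. Anal. 97 (1987), 19--32.

\bibitem{ML} L.G. Makar-Limanov, Solution of Dirichlet's problem for the equation $\Delta u=-1$ in a convex region, Math. Notes 9 (1971), 52--53.

\bibitem{MRB} I. Mazari and D. Ruiz-Balet, Spatial ecology, optimal control and game theoretical fishing problems, J. Math. Biol. 85 (2022); arXiv:2203.11844.

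\bibitem{neubert} M.G. Neubert, Marine reserves and optimal harvesting, Ecology Letters 6 (2003), 843--849.

\bibitem{schulz} F. Schulz, Regularity Theory for Quasilinear Elliptic Systems and Monge--Amp\`ere Equations in Two Dimensions, Lecture Notes in Math. 1445, Springer, 1990.

\bibitem{sperb} R. Sperb, Maximum Principles and Their Applications, Academic Press, 1981.

\bibitem{wang} X.-J. Wang, Counterexample to the convexity of level sets of solutions to the mean curvature equation, J. Eur. Math. Soc. 16 (2014), 1173--1182.

\bibitem{zhang} Y.R.-Y. Zhang, Strictly stable solutions in uniformly convex planar domains may have nonconvex superlevel sets, arXiv:2607.06031.

\end{thebibliography}

\end{document}
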